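# Feedback Enlarges the Capacity Region of Every Nontrivial Two-Receiver Binary-Input Broadcast Channel That Is Not Physically Degraded

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Gamal showed that feedback does not enlarge the capacity region of a physically degraded broadcast channel (BC). We prove the converse for two-receiver discrete memoryless BCs with binary input and private messages. If both single-user capacities are positive and the channel is not physically degraded, then feedback of any positive rate from a suitable receiver enlarges the capacity region. The statement is false for ternary inputs.

For arbitrary finite alphabets, we determine the slope of the feedback capacity region at the point where one receiver is served at its capacity. We assume that, under some input achieving this capacity, the other output depends on the input both unconditionally and given the first output. The slope then equals that of the Ozarow–Leung outer bound, for every positive feedback rate from the served receiver. For more capable BCs with positive capacities whose stronger receiver has a capacity-achieving input of full support, it follows that feedback raises the sum-capacity if, and only if, the channel is not physically degraded.

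**Index Terms:** Broadcast channel, physical degradedness, rate-limited feedback, reverse hypercontractivity.

## I. Introduction

Which discrete memoryless broadcast channels (DMBCs) benefit from feedback? Physically degraded channels do not [2]. Channels that do were found by Dueck [3] and, in the Gaussian case, by Ozarow and Leung [4]. General achievable regions followed in [5]–[7].

Wu and Wigger [1] proved that any positive feedback rate helps on strictly essentially less-noisy DMBCs, unless the nofeedback region already meets the Ozarow–Leung bound. Their scheme forwards one receiver's observations to the other in a cloud center, which the second receiver decodes with rate to spare. Bracher and Wigger [8] used this idea on a semideterministic BC. An exact criterion is known for Gaussian BCs with independent noises and passive noisy feedback [9].

Two obstacles stand in the way of an exact criterion for discrete channels. The spare rate used in [1] need not exist. Moreover, one must beat every nofeedback code, and Marton's region [10] can be strictly smaller than the nofeedback capacity region [11]. We know of no computable description of the latter that covers all binary-input channels.

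For two receivers with private messages and positive single-user capacities, we prove the following.

- For binary inputs, feedback enlarges the capacity region if, and only if, the channel is not physically degraded (Theorem 4). No ordering, symmetry, or positivity of transition probabilities is assumed.
- For any finite alphabets, the Ozarow–Leung bound has the exact slope at a single-user point, under the nondegeneracy condition of Theorem 3. This holds at every positive feedback rate, even when the served receiver is the stronger one.
- If one receiver is more capable and has a capacity-achieving input of full support, feedback raises the sum-capacity unless the channel is physically degraded (Corollary 1).

We remove the first obstacle by using feedback to create spare rate at no cost (Theorem 1). The second remains only for *skew* channels, on which the two receivers can rule out opposite inputs. For these we prove a new nofeedback converse (Theorem 2).

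Sections II–IV contain the model, earlier bounds, and definitions. Section V explains the coding idea. Sections VI and VII present the results, and Section VIII gives examples. Section IX describes the scheme, and Section X discusses related work. The appendices prove the converse.

### A. Notation

Logarithms are natural, and $H_b$ is the binary entropy function. For an input pmf $q$, we write $I_1(q)$, $I_2(q)$, and $I_{12}(q)$ for $I(X;Y_1)$, $I(X;Y_2)$, and $I(X;Y_1,Y_2)$. The pmf of $Y_i$ is $qW_i$. The letter $K$ denotes positive constants that depend only on the channel.

## II. Channel Model

The DMBC has finite alphabets, law $W(y_1,y_2|x)$, and marginals $W_1,W_2$. It is *nontrivial*: the capacities $C_i=\max_q I_i(q)$ are both positive. Independent uniform messages $M_1,M_2$ are sent to Receivers 1 and 2 with vanishing error probability.

As in [1], Receiver $i$ may send a noiseless feedback symbol after each channel use. Over $n$ uses, the product of its feedback alphabet sizes is at most $e^{nR_{\mathrm{Fb},i}}$. The capacity region is $\mathcal C_{\rm Fb}$. We write $\mathcal C_{\rm NoFB}$ for the region without feedback, and $\mathcal C^{(1)}$ for the region with perfect feedback from Receiver 1 only.

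Time-sharing gives
$$\theta\,\mathcal C^{(1)}+(1-\theta)\,\mathcal C_{\rm NoFB}\subseteq\mathcal C_{\rm Fb},\qquad \theta=\min\{1,R_{\rm Fb,1}/\ln|\mathcal Y_1|\}.\tag{1}$$
Hence a weighted sum-rate that is increased by perfect feedback from Receiver 1 is increased for every $R_{\rm Fb,1}>0$.

## III. Previous Inner and Outer Bounds

### A. DMBC without feedback

The following is the argument behind the Körner–Marton outer bound [10].

**Lemma 1.** *Let $(M,X^n)$ be independent of the channel noise, and let $q_t$ be the pmf of $X_t$ given $(M,Y_1^{t-1},Y_{2,t+1}^n)$. For $\lambda\ge1$,*
$$I(X^n;Y_2^n|M)-\lambda I(X^n;Y_1^n|M)\le\sum_t\mathsf E[I_2(q_t)-\lambda I_1(q_t)],\tag{2}$$
*with equality for $\lambda=1$.*

*Proof.* For $\lambda=1$, telescope $I(X^n;Y_1^{t-1},Y_{2,t}^n|M)$ over $t$. For $\lambda>1$, also use $I(X^n;Y_1^n|M)\ge\sum_t\mathsf E I_1(q_t)$, which follows from the chain rule and concavity. ∎

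### B. DMBC with feedback

By the Ozarow–Leung bound [2], [4], every pair achievable with any feedback rates satisfies
$$R_1\le I(U;Y_1),\qquad R_2\le I(X;Y_1,Y_2|U)\tag{3}$$
for some pmf $P_{UX}$. We also need a special case of Scheme IA in [1], whose proof is recalled in Section IX.

**Lemma 2.** *Let $T_1,T_2$ be independent given $T_0$, all finite-valued. Let $X$ be a function of $(T_0,T_1,T_2)$, and $\tilde Y$ a function of $(T_0,Y_1)$. If*
$$I(T_0;Y_1)+H(\tilde Y|T_0)<I(T_0;Y_2),$$
*then $\big(I(T_0,T_1;Y_1),\,I(T_2;Y_2,\tilde Y|T_0)\big)\in\mathcal C^{(1)}$.*

## IV. Definitions

**Definition 1.** The DMBC is *physically degraded* if $X-Y_1-Y_2$ or $X-Y_2-Y_1$ is a Markov chain under an input pmf of full support.

**Definition 2.** For an input pmf $q$ and letters $y,y'\in\mathcal Y_2$, let
$$\alpha(x,y_1)=\Pr[Y_2=y|X=x,Y_1=y_1]-\Pr[Y_2=y|Y_1=y_1],$$
$$\beta(x)=W_2(y'|x)-(qW_2)(y'),$$
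with $\alpha=0$ on pairs of probability zero. Define
$$g(q)=\max_{y,y'}\big(\mathsf E[\alpha^2]\,\mathsf E[\beta^2]\big)^2 .$$

The function $g$ is continuous at every pmf of full support. Moreover,
$$g(q)>0\iff I_{12}(q)>I_1(q)\ \text{ and }\ I_2(q)>0.\tag{4}$$

For the rest of this section the input is binary, and we identify a pmf with $q=\Pr[X=1]$. For a channel with rows $P_0,P_1$, put
$$a=P_1\{y:P_0(y)=0\},\qquad d=a+\sum_{y:P_0(y)>0}P_1(y)\ln\frac{P_1(y)}{P_0(y)} .$$
Thus $a$ is the probability, under input 1, that the output rules out input 0. With $P_q=(1-q)P_0+qP_1$, Taylor expansion of the mutual information gives, as $q\downarrow0$,
$$I(q)=aq\ln(1/q)+dq+O(q^2),\tag{5}$$
$$I(q)-qI'(q)=D(P_0\|P_q)=aq+O(q^2).\tag{6}$$
We write $(a_1,d_1)$, $(a_2,d_2)$, and $(a_{12},d_{12})$ for the coefficients of $W_1$, $W_2$, and $W$. Exchanging the input letters turns $a_i$ into $a_i'$.

**Definition 3.** A binary-input DMBC is *skew* if its inputs can be labelled so that
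$$a_1=0<a_2,\qquad a_2'=0<a_1'.\tag{7}$$
For skew channels we always use this labelling.

Let $p\in(0,1)$ be the unique maximizer of $I_1$. For $\lambda\ge1$, define
$$F(\lambda)=\max_{\mathcal C_{\rm NoFB}}\{R_2-\lambda(C_1-R_1)\},\qquad \varphi(\lambda)=\max_q\{I_2(q)-\lambda I_1(q)\},$$
and let $q_\lambda$ attain $\varphi(\lambda)$. Define $F_{\rm Fb}$ like $F$, with $\mathcal C^{(1)}$ in place of $\mathcal C_{\rm NoFB}$. Define $\varphi_{12}$ like $\varphi$, with $I_{12}$ in place of $I_2$.

Every nofeedback code satisfies
$$I(M_2;Y_2^n)\le I(X^n;Y_2^n|M_1),\qquad nC_1-I(M_1;Y_1^n)\ge I(X^n;Y_1^n|M_1).\tag{8}$$
Fano's inequality and Lemma 1 therefore give $F\le\varphi$.

Finally, let $f=I_1-I_2$ and
$$\tau=\max\Big\{\mu(\{0\}):\int q\,d\mu=p,\ \int f\,d\mu\ge f(p)\Big\},\tag{9}$$
where $\mu$ ranges over probability measures on $[0,1]$. The maximum is attained by weak compactness and upper semicontinuity. By Carathéodory's theorem, some maximizer has finite support.

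## V. Motivation: A Simple Scheme

Suppose that two channel uses serve Receiver 1 with input pmf $q$. Receiver 1 loses nothing if the second input has pmf $q$ given its first output. With feedback, this leaves room to correlate the second input with Receiver 2's first output. The sign of the correlation can carry information.

Let $V$ be uniform on $\{-1,1\}$ and independent of $X\sim q$. Let $\alpha,\beta$ attain $g(q)$. After $Y_1$ is fed back, draw the second input according to
$$\Pr[X'=x'\,|\,x,y_1,v]=q(x')\big(1+v\,\alpha(x,y_1)\beta(x')\big).\tag{10}$$
This is a pmf because $|\alpha|,|\beta|\le1$ and $\mathsf E\beta=0$. Denote the resulting outputs by $Y_1',Y_2'$.

**Lemma 3.** *Given $(V,Y_1)$, the input $X'$ has pmf $q$. Averaged over $V$, the two channel uses are independent. Moreover, $I(V;Y_2,Y_2')\ge2g(q)$.*

*Proof.* The first claim follows from $\mathsf E[\alpha|Y_1]=0$, and the second from $\mathsf EV=0$. Since $\mathsf E[\alpha\,1\{Y_2=y\}]=\mathsf E\alpha^2$ and $\mathsf E[\beta(X)W_2(y'|X)]=\mathsf E\beta^2$,
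$$\Pr[Y_2=y,Y_2'=y'|V=v]=(qW_2)(y)\,(qW_2)(y')+v\,\mathsf E\alpha^2\,\mathsf E\beta^2 .$$
Pinsker's inequality gives the third claim. ∎

If $V$ encodes something that Receiver 1 already knows, this information reaches Receiver 2 at no cost. Receiver 2 need not be the stronger receiver in any sense.

## VI. New Inner and Outer Bounds

**Theorem 1.** *Consider any DMBC. Let $U$ have pmf $P$ on a finite set partitioned into $\mathcal U_1,\mathcal U_2,\mathcal U_{12}$, and let $X\sim q_u$ given $U=u$. If*
$$I(U;Y_1)+P(\mathcal U_{12})\ln|\mathcal Y_1|<I(U;Y_2)+\sum_{u\in\mathcal U_1}P(u)^2g(q_u),\tag{11}$$
*then $\mathcal C^{(1)}$ contains the pair*
$$R_1=I(U;Y_1)+\sum_{u\in\mathcal U_1}P(u)I_1(q_u),$$
$$R_2=\sum_{u\in\mathcal U_2}P(u)I_2(q_u)+\sum_{u\in\mathcal U_{12}}P(u)I_{12}(q_u).$$

*Proof.* See Section IX. ∎

**Theorem 2.** *For every skew binary-input DMBC, $\varphi(\lambda)>0$ for all $\lambda$, and*
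$$\limsup_{\lambda\to\infty}F(\lambda)/\varphi(\lambda)\le\tau .$$

*Proof.* See Appendices A and B. ∎

## VII. Usefulness of Feedback

**Theorem 3.** *Consider a nontrivial DMBC with arbitrary finite alphabets. Suppose that some pmf $p$ achieving $C_1$ satisfies $I_2(p)>0$ and $I_{12}(p)>I_1(p)$. Let $L(q)=C_1-D(qW_1\|pW_1)$. Then, for all $R_{\rm Fb,1}>0$ and $R_{\rm Fb,2}\ge0$,*
$$\sup_{(R_1,R_2)\in\mathcal C_{\rm Fb},\ R_2>0}\frac{R_2}{C_1-R_1}\;=\;s\;:=\sup_{q:\,I_{12}(q)>0}\frac{I_{12}(q)}{L(q)}\;>1,$$
*where a zero denominator gives $\infty$.*

*If $p$ has full support, then $L=I_1$. If in addition $s$ is finite and attained, the boundary of $\mathcal C_{\rm Fb}$ contains a segment of positive length of the line $R_2=s(C_1-R_1)$.*

*Proof.* The optimality conditions for $p$ state that $D(W_1(\cdot|x)\|pW_1)\le C_1$, with equality on the support of $p$. Hence $L\ge I_1$, with equality if $p$ has full support. The choice $q=p$ shows that $s>1$.

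For the converse, assume $s<\infty$. In (3),
$$I(U;Y_1)\le\mathsf E\,D(q_UW_1\|pW_1)=C_1-\mathsf EL(q_U).$$
Thus $R_2\le s\,\mathsf EL(q_U)\le s(C_1-R_1)$.

For achievability, apply Theorem 1 with two labels. The first lies in $\mathcal U_1$ and has probability $1-\varepsilon$ and input pmf $p$. The second lies in $\mathcal U_{12}$ and has input pmf $q$. The left side of (11) is at most $H_b(\varepsilon)+\varepsilon\ln|\mathcal Y_1|$, and the right side is at least $(1-\varepsilon)^2g(p)$. By (4), the condition holds for small $\varepsilon$. The rates are
$$R_1=C_1-\varepsilon L(q)-O(\varepsilon^2),\qquad R_2=\varepsilon I_{12}(q).$$
Time-sharing with $(C_1,0)$ as in (1) preserves $R_2/(C_1-R_1)$. Letting $\varepsilon\to0$ proves the first claim.

If $p$ has full support, give the first label the pmf $(p-\varepsilon q)/(1-\varepsilon)$ instead. By continuity of $g$, there is one $\varepsilon_0>0$ such that
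$$\big(C_1-\varepsilon_0I_1(q),\ \varepsilon_0I_{12}(q)\big)\in\mathcal C^{(1)}\quad\text{for all }q.\tag{12}$$
Together with (1), this gives the segment. ∎

**Corollary 1.** *Consider a nontrivial DMBC whose nofeedback sum-capacity is $C_1$, as is the case when Receiver 1 is more capable [13]. Suppose that a pmf of full support achieves $C_1$, and let $R_{\rm Fb,1}>0$. Then feedback raises the sum-capacity if, and only if, the channel is not physically degraded.*

*Proof.* If the channel is not physically degraded, Theorem 3 applies. Since $s>1$, some achievable pair has $R_1+R_2>C_1$. The other direction is [2]. ∎

We now come to the main result.

**Theorem 4.** *For a nontrivial binary-input DMBC, the following are equivalent.*

1. *The channel is not physically degraded.*
2. *Perfect feedback from both receivers enlarges the capacity region.*
3. *For some $i\in\{1,2\}$, feedback of every positive rate from Receiver $i$ alone enlarges the capacity region.*

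*Proof.* Statement 3 implies 2, and 2 implies 1 by [2]. Assume 1, so that $I_{12}>\max\{I_1,I_2\}$ on $(0,1)$. By (1), it suffices to find $\lambda$ with $F_{\rm Fb}(\lambda)>F(\lambda)$, possibly after exchanging the receivers. From (12),
$$F_{\rm Fb}(\lambda)\ge\varepsilon_0\varphi_{12}(\lambda).\tag{13}$$

*Step 1: A uniform gap.* There is $\gamma>0$ such that
$$I_{12}(q)-I_2(q)\ge\gamma q(1-q),\qquad q\in[0,1].\tag{14}$$
By continuity and symmetry, we need only check this as $q\downarrow0$. We always have $a_{12}\ge a_2$, and (5) settles the case of strict inequality. If $a_{12}=a_2$, then
$$d_{12}-d_2=\sum_{y_2}W_2(y_2|1)\,D\big(P_{Y_1|Y_2=y_2,X=1}\,\big\|\,P_{Y_1|Y_2=y_2,X=0}\big),$$
where the sum is over the letters possible under both inputs. It is positive, since otherwise $X-Y_2-Y_1$. Again (5) gives (14).

*Step 2: Channels that are not skew.* After exchanging the receivers if necessary, neither $a_1=0<a_2$ nor $a_1'=0<a_2'$ holds. By (5), $\sigma=\sup_{(0,1)}I_2/I_1$ is finite.

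If $\sigma\le1$, then $\varphi(1)=0<\varphi_{12}(1)$, and we are done by (13) and $F\le\varphi$. The same argument applies at $\lambda=\sigma$ if $\sigma>1$ and $\varphi_{12}(\sigma)>0$.

Otherwise, let $\lambda\uparrow\sigma$. Then $\varphi(\lambda)>0$, so $q_\lambda\in(0,1)$, and
$$\gamma q_\lambda(1-q_\lambda)\le\varphi_{12}(\lambda)\to0 .$$
Along a subsequence, $q_\lambda$ tends to an endpoint, say 0. The derivative of $I_2-\lambda I_1$ vanishes at $q_\lambda$, so (6) gives
$$\varphi(\lambda)=(a_2-\lambda a_1)q_\lambda+O(q_\lambda^2).$$
Since $I_2\le\sigma I_1$, we have $a_2\le\sigma a_1$. Hence $\varphi(\lambda)=o(q_\lambda)=o(\varphi_{12}(\lambda))$, and (13) exceeds $F(\lambda)$ eventually.

*Step 3: Skew channels.* If $\tau=0$, Theorem 2 and (13) suffice. So let $\tau>0$ and $\lambda\to\infty$.

By Appendix A-A, $q_\lambda\to0$ and $\lambda q_\lambda^2=o(\varphi(\lambda))$. By (6),
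$$\varphi(\lambda)\le D\big(W_2(\cdot|0)\,\|\,q_\lambda W_2\big)\le-\ln(1-q_\lambda).$$
Thus (14) gives, for large $\lambda$,
$$I_{12}(q_\lambda)-I_2(q_\lambda)\ge\tfrac{\gamma}{2}\varphi(\lambda).\tag{15}$$

Take a finitely supported $\mu$ with mean $p$, and a number $\rho\in[0,\mu(\{0\})]$ such that
$$\rho\ln|\mathcal Y_1|<\int f\,d\mu-f(p)+\sum_{q>0}\mu(\{q\})^2g(q).\tag{16}$$
In Theorem 1, make each nonzero atom of $\mu$ a label in $\mathcal U_1$. Move the atom at 0 to $q_\lambda$, and assign mass $\rho$ of it to $\mathcal U_{12}$ and the rest to $\mathcal U_2$.

The difference $I(U;Y_2)-I(U;Y_1)$ tends to $\int f\,d\mu-f(p)$, so (11) holds for large $\lambda$. Also, $I(X;Y_1)=C_1-O(q_\lambda^2)$. With (15), we obtain
$$F_{\rm Fb}(\lambda)\ge\big(\mu(\{0\})+\rho\gamma/2-o(1)\big)\varphi(\lambda).$$
By Theorem 2, it remains to arrange $\mu(\{0\})+\rho\gamma/2>\tau$. Start from a finitely supported maximizer in (9).

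If it has an atom in $(0,1)$, the right side of (16) is positive by (4). Any small $\rho>0$ then works.

Otherwise, it has masses $\tau=1-p$ at 0 and $p$ at 1. Replace it by masses $\tau-\varepsilon$ at 0 and $p+\varepsilon$ at $p/(p+\varepsilon)$. Here $f(p)\le0$ and $a_2'=0$, so by (5) the right side of (16) is at least $a_1'\varepsilon\ln(1/\varepsilon)-O(\varepsilon)$. For small $\varepsilon$, the choice $\rho=4\varepsilon/\gamma$ is allowed and yields $\tau+\varepsilon$. ∎

*Remark 1.* Theorem 4 fails for ternary inputs. The Blackwell channel is not physically degraded, but it is deterministic, so feedback is useless.

*Remark 2.* The theorem asserts that the region grows. It does not assert that every boundary point improves.

## VIII. Examples

**Example 1 (Binary symmetric BC).** Let the noises be independent, with crossover probabilities in $(0,1/2)$. By Corollary 1, any positive feedback rate from the stronger receiver raises the sum-capacity, however noisy the other receiver is. For equal crossover probabilities, $I_{12}\le2I_1$ and $d_{12}=2d_1$. Hence $s=2$, whereas the nofeedback slope is 1.

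**Example 2 (Binary erasure BC).** Let the erasure probabilities be $e_1,e_2<1$, and the joint erasure probability $e_{12}<\min\{e_1,e_2\}$. The ratio $I_{12}/I_1$ is constant. For every $R_{\rm Fb,1}>0$, the boundary therefore contains a segment of
$$\frac{R_1}{1-e_1}+\frac{R_2}{1-e_{12}}=1,$$
and likewise with the indices exchanged. These are the boundary lines found in [14], [15], but here neither receiver is given the other's erasure pattern.

**Example 3 (BSC/BEC-BC).** Example 2 of [1] leaves out the case in which the two channels have equal capacity. Theorem 4 shows that feedback helps there too.

**Example 4 (Skew-symmetric BC [12]).** Receiver 1 sees input 1 unchanged and input 0 as a fair bit. For Receiver 2 the roles of the inputs are reversed. Here $p=3/5$ and $f(p)>0$, so $\tau<2/5$. The bound
$$R_1\le I(U;Y_1),\qquad R_1+R_2\le I(U;Y_1)+I(X;Y_2|U)$$
allows the value $(2/5-o(1))\varphi(\lambda)$, through $q_U\in\{q_\lambda,1\}$. Theorem 2 is thus strictly stronger for large $\lambda$.

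## IX. Coding Scheme

### A. Relaying in the cloud center (Lemma 2)

Use $B+1$ blocks with independent random codebooks. In each block, the cloud center $T_0^n$ carries data for Receiver 1 at a rate just below $I(T_0;Y_1)$, or no data if this is zero. It also carries an index of rate just above $H(\tilde Y|T_0)$, which identifies the previous block's $\tilde Y^n$ among the conditionally typical sequences. Independent satellites $T_1^n$ and $T_2^n$ carry the remaining data. The last block carries only the index.

The transmitter computes the index from the feedback. Receiver 1 knows it too, and decodes the cloud center and then $T_1^n$. By hypothesis, Receiver 2 can decode the whole cloud center. It thereby learns the previous $\tilde Y^n$, and decodes the previous $T_2^n$ from $(T_0^n,Y_2^n,\tilde Y^n)$. The packing lemma gives the stated rates as $n\to\infty$ and then $B\to\infty$. ∎

### B. Pairing channel uses (Theorem 1)

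Regard two channel uses as one use of a new DMBC. Its input consists of the first letter and a map $\mathcal Y_1\to\mathcal X$ that selects the second letter from the feedback. We apply Lemma 2 to this channel.

Let $T_0=(U,U',V)$, where $U,U'\sim P$ and the uniform sign $V$ are independent. Given $T_0$, draw the two inputs independently from $q_U$ and $q_{U'}$. Inputs with a label in $\mathcal U_1$ form $T_1$, and the others form $T_2$.

There is one exception. If $U=U'=u\in\mathcal U_1$, let $T_1$ consist of $X\sim q_u$ and a random map whose value at each $y_1$ is drawn from (10) with $q=q_u$.

Let $\tilde Y$ consist of Receiver 1's outputs in the uses with a label in $\mathcal U_{12}$.

By Lemma 3, given $T_0$, the outputs $Y_1,Y_1'$ are independent with pmfs $q_UW_1$ and $q_{U'}W_1$. Their entropy given $(T_0,T_1)$ is also unaffected by the exception, because $X'$ still has pmf $q_u$. Hence
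$$I(T_0;Y_1,Y_1')=2I(U;Y_1),\qquad I(T_0,T_1;Y_1,Y_1')=2R_1 .$$
The other two claims of Lemma 3 give
$$I(T_0;Y_2,Y_2')\ge2I(U;Y_2)+2\sum_{u\in\mathcal U_1}P(u)^2g(q_u).$$
Finally, $H(\tilde Y|T_0)\le2P(\mathcal U_{12})\ln|\mathcal Y_1|$ and $I(T_2;Y_2,Y_2',\tilde Y|T_0)=2R_2$. Lemma 2 completes the proof. ∎

## X. Related Setups and Previous Works

### A. The Wu–Wigger scheme

Without the sum in (11), Theorem 1 is an instance of the relaying scheme of [1], which needs $I(U;Y_2)>I(U;Y_1)$. The added term lets the relay operate when this inequality fails, and in particular from the stronger receiver to the weaker one.

### B. Modulating a feedback code

Keeping each input independent of the receiver's past outputs is the principle of posterior matching [16]. That one receiver's feedback code can benefit the other receiver is known for Gaussian channels [17] and erasure channels [18]. Sign modulation of a Schalkwijk–Kailath code appears in a single-user setting in [19].

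### C. Nofeedback converses

Nair, Kim, and El Gamal [20] determined the corner slopes without feedback. On skew channels these slopes are infinite, which is why we need the finer estimate of Theorem 2. Its proof uses a simulated receiver, in the spirit of Gohari and Nair [21]. Reverse hypercontractivity [22] was applied to converse proofs, in a different way, by Liu, van Handel, and Verdú [23].

## Appendix A: Proof of Theorem 2

We show that a good code consists of a reference word for Receiver 1 in which a few zeros are changed to ones. The changes help Receiver 2 only at positions where it can tell that the reference word is zero. The following lemma, proved in Appendix B, limits the number of such positions.

**Lemma 4.** *Fix a skew channel and $\xi>0$. There is $\eta^*>0$ with the following property, for every $k$. Let $\hat X^k\in\{0,1\}^k$ and a finite-valued $\Omega$ be jointly distributed. Let $\hat Y_1^k,\hat Y_2^k$ be outputs for input $\hat X^k$ with fresh noise, and let $\mathcal N_t$ be events determined by $(\hat X^k,\Omega)$. If*
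$$I(\hat X^k;\hat Y_1^k|\Omega)\ge k(C_1-\eta^*)$$
*and*
$$\mathsf E\big[1_{\mathcal N_t}\Pr[\hat X_t=1|\hat Y_2^k,\Omega]\big]\le\eta^*\quad\text{for all }t,$$
*then $\frac1k\sum_t\Pr[\mathcal N_t]\le\tau+\xi$.*

### A. Single-letter estimates

Write $a=a_2>0$ and $d=d_1>0$, and put $\delta=e^{-\lambda d/a}$. Asymptotic notation refers to $\lambda\to\infty$, uniformly in the code.

Let $Y_1'$ be a second, conditionally independent output of $W_1$, and let $J(q)=I(X;Y_1'|Y_1)$. By (5) and (7), $I_2(q)-aq\ln(1/q)$ is Lipschitz on $[0,1]$. Moreover, both $G=I_1$ and $G=(I_1+J)/2$ satisfy
$$G(q)\ge dq-Kq^2,\qquad G(q)\ge q(1-q)/K .$$
For large $\lambda$, the second bound shows that $I_2(q)>\lambda G(q)$ forces $q\le1/\lambda$. The first bound then gives
$$I_2(q)-\lambda G(q)\le aq\ln(\delta/q)+Kq\tag{17}$$
wherever the left side is positive. Consequently $q_\lambda=O(\delta)$, and
$$\varphi(\lambda-1)=O(\delta),\qquad\max_q\big\{I_2-\tfrac\lambda2(I_1+J)\big\}=O(\delta).\tag{18}$$
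Using $I_1(q)\le dq$ at a small multiple of $\delta$ shows that $\varphi(\lambda)=\Theta(\delta)$. Since $\varphi$ is nonincreasing, it is always positive.

The Lipschitz property also gives
$$I_2(x)-I_2(y)\le a(x-y)^+\ln(1/x)+K|x-y|.\tag{19}$$
Finally,
$$I_1(q)-J(q)=I(Y_1;Y_1')\ge q^2(1-q)/K.\tag{20}$$
Away from $q=1$ this follows from Pinsker's inequality. Near $q=1$, (5) shows that the left side is asymptotic to $(a_1')^2(1-q)\ln\frac1{1-q}$.

### B. Setup

Suppose that $F(\lambda)>\tau'\varphi(\lambda)$ along a sequence $\lambda\to\infty$, where $\tau'>\tau$. By Fano's inequality, for each such $\lambda$ there is a nofeedback code of length $n\ge\lambda$ with
$$R-\lambda\Delta\ge\tau'\varphi(\lambda),\qquad R=\tfrac1nI(M_2;Y_2^n),\quad\Delta=C_1-\tfrac1nI(M_1;Y_1^n).$$
Only the marginals matter, so we take the outputs to be conditionally independent. We also permute the positions by an independent uniform permutation $\Pi$. All informations and posteriors are conditioned on $\Pi$, which makes the positions symmetric.

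Put $e=\frac1nI(X^n;Y_1^n|M_1)$. By (8) and Lemma 1,
$$\lambda e\le\lambda\Delta\le R\le(\lambda-1)e+\varphi(\lambda-1).\tag{21}$$
Hence $e$ and $\Delta$ are $O(\delta)$.

### C. The reference word

Put $e'=\frac1nI(X^n;Y_1'^n|M_1,Y_1^n)$. Apply Lemma 1 with first output $(Y_1,Y_1')$ and weight $\lambda/2$. By (18), $R\le\frac\lambda2(e+e')+O(\delta)$. With (21), this gives $e-e'\le O(\delta/\lambda)$.

For $i<n$, let $\pi_i=\Pr[X_n=1|M_1,Y_1^i]$. By symmetry, $e=\frac1n\sum_{i=0}^{n-1}\mathsf EI_1(\pi_i)$, and the terms are nonincreasing by concavity. Moreover,
$$e'\le I(X_n;Y_{1,n}'|M_1,Y_1^n)\le\mathsf EJ(\pi_i)\le\mathsf EI_1(\pi_i).$$
Set $m=\lceil n/\sqrt\lambda\,\rceil$. For $i\in\{m-1,m\}$, it follows that
$$\mathsf EI_1(\pi_i)-e'\le\tfrac nm(e-e')=o(\delta).$$
Since $e'\le e$, and by (20),
$$\mathsf EI_1(\pi_i)\le e+o(\delta),\qquad\mathsf E[\pi_i^2(1-\pi_i)]=o(\delta).\tag{22}$$

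Let $\hat X_t=1$ if $\Pr[X_t=1|M_1,Y_1^m]>1/2$, and $\hat X_t=0$ otherwise. Define
$$u_t=\Pr[X_t=1,\hat X_t=0],\qquad v_t=\Pr[X_t=0,\hat X_t=1].$$
For $t>m$ these have common values $u$ and $v$. From (22) and $I_1(q)\ge dq-Kq^2$,
$$du\le e+o(\delta),\qquad v=o(\delta).\tag{23}$$
For $t\le m$, we have $u_t+v_t\le\mathsf E\min\{\pi_{m-1},1-\pi_{m-1}\}=O(\delta)$.

### D. Where the changes lie

Let $\hat Y_2^n$ be the output of $W_2$ for input $\hat X^n$, with fresh noise. Then
$$I(M_2;\hat Y_2^n)\le I(M_2;Y_1^m|M_1)\le ne .$$
With $S_t=(\hat Y_2^{t-1},Y_{2,t+1}^n)$, telescoping gives
$$n(R-e)\le\sum_tD_t,\qquad D_t=I(M_2;Y_{2,t}|S_t)-I(M_2;\hat Y_{2,t}|S_t).\tag{24}$$
Let $x_t,\hat x_t$ be the probabilities of $X_t=1$ and $\hat X_t=1$ given $S_t$. Let $z_t,\hat z_t$ be the same probabilities given $(S_t,M_2)$. By (19),
$$\begin{aligned}D_t&=\mathsf E[I_2(x_t)-I_2(\hat x_t)]+\mathsf E[I_2(\hat z_t)-I_2(z_t)]\\&\le a\,\mathsf E\Big[w_t\ln\frac1{x_t}\Big]+av_t\ln\frac1{v_t}+K(u_t+v_t),\end{aligned}$$
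where $w_t=\Pr[X_t=1,\hat X_t=0|S_t]\le x_t$. For the middle term we used Jensen's inequality and
$$(\hat z_t-z_t)^+\le\Pr[X_t=0,\hat X_t=1|S_t,M_2]\le\hat z_t .$$

Fix a small $\eta>0$, and let $b_t=\Pr[X_t=1,\hat X_t=0,x_t>\eta]$. On $\{x_t>\eta\}$, the factor $\ln(1/x_t)$ is bounded. Elsewhere, and for $v_t$, use
$$aw\ln(1/w)\le aw\ln(1/\delta)+a\delta=\lambda dw+a\delta .$$
This yields $D_t\le\lambda d(u_t-b_t+v_t)+O(\delta)$. Since $m=o(n)$, (23) and (24) give
$$R\le\lambda e-\frac{\lambda d}n\sum_{t>m}b_t+o(\lambda\delta).$$
As $R\ge\lambda e$, we conclude that $\frac1n\sum_{t>m}b_t=o(\delta)$. Choose $k>(1-\eta)n$ with $b_k=o(\delta)$, and set $\Omega=(\Pi,Y_{2,k+1}^n)$.

For $m<t\le k$, define
$$\mathcal E_t=\big\{\Pr[X_t=1\,|\,\Omega,(\hat Y_{2,j})_{j\le k,\,j\ne t}]\le\eta\big\},$$
$$\mathcal N_t=\big\{\Pr[\mathcal E_t^c|\hat X^k,\Omega]\le\eta\big\}.$$
For $t\le m$, let $\mathcal N_t=\emptyset$. Exchanging positions $t$ and $k$ shows that $\Pr[X_t=1,\hat X_t=0,\mathcal E_t^c]=b_k$. Given $\hat X^k$, the word $\hat Y_2^k$ is independent of $(X^n,\Omega)$. Therefore
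$$\Pr[X_t=1,\hat X_t=0,\mathcal N_t^c]\le b_k/\eta=o(\delta),\qquad m<t\le k.\tag{25}$$

### E. Conclusion

Let $\psi=I_2-\lambda I_1$, and take $q_t$ from Lemma 1 with $M=M_1$. Then
$$\tau'\varphi(\lambda)\le\frac1n\sum_t\mathsf E\psi(q_t).$$
For $m<t\le k$, the conditioning in $q_t$ determines $(\hat X^k,\Omega)$. We split the expectation into three parts.

- On $\{\hat X_t=1\}$, positivity of $\psi(q_t)$ requires $q_t\le1/2$. This has probability at most $2v$, so the contribution is $o(\delta)$.
- On $\{\hat X_t=0\}\cap\mathcal N_t^c$, the contribution is $o(\delta)$. This follows from (25), Jensen's inequality, and the bound $\psi(q)\le\sqrt{q\delta}+Kq$ implied by (17).
- The remaining contribution is at most $\varphi(\lambda)\Pr[\mathcal N_t]$.

At all other positions, use $\psi\le\varphi(\lambda)$. Thus
$$\tau'\le\frac1k\sum_{t\le k}\Pr[\mathcal N_t]+\eta+o(1).\tag{26}$$

It remains to verify the hypotheses of Lemma 4. The event $\mathcal E_t$ is determined by $(\hat Y_2^k,\Omega)$, so
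$$\mathsf E\big[1_{\mathcal N_t}\Pr[\hat X_t=1|\hat Y_2^k,\Omega]\big]\le\Pr[\mathcal N_t\cap\mathcal E_t^c]+\Pr[\mathcal E_t,\hat X_t=1]\le2\eta+v .$$
Next, $I(X^k;Y_1^k|\Pi)\ge kC_1-n\Delta$. The words $X^k$ and $\hat X^k$ differ in $o(n)$ positions on average, and their outputs under fresh noise can be coupled to do the same. By Fano's inequality, the output entropies differ by $o(n)$. So do the entropies given the inputs. Conditioning on $Y_{2,k+1}^n$ costs at most $\eta n\ln|\mathcal Y_2|$. Hence
$$I(\hat X^k;\hat Y_1^k|\Omega)\ge k\big(C_1-K\eta-o(1)\big).$$

Take $\xi<(\tau'-\tau)/2$, then $\eta<\xi$ small enough for Lemma 4, and then $\lambda$ large. By (26), $\tau'\le\tau+2\xi+o(1)$, a contradiction. ∎

## Appendix B: Proof of Lemma 4

We use the reverse hypercontractive inequality of Mossel, Oleszkiewicz, and Sen [22]. Let $Y$ have independent finite-valued components, and obtain $Y'$ by resampling each component independently with probability $\varepsilon$. For nonnegative functions $h,h'$, and $r,r'\in(0,1)$ with $(1-r)(1-r')\ge1-\varepsilon$,
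$$\mathsf E[h(Y)h'(Y')]\ge\|h\|_r\|h'\|_{r'} .$$
With $r=r'=\varepsilon/2$, this gives
$$\Pr[Y\in A,\,Y'\in B]\ge\big(\Pr[Y\in A]\Pr[Y\in B]\big)^{2/\varepsilon}.\tag{27}$$

We shall replace the events $\mathcal N_t$ by events that Receiver 2 can decode.

### A. A chain of channels

Let $\ell\ge8$ be an integer and $\zeta=1/\ell$. For $0\le j\le\ell$, let the channel $\Lambda_j$ reveal its input, with a flag, with probability $j\zeta^2$. Otherwise it acts as $W_2$.

By (7), some letter $y_0$ has $W_2(y_0|x)\ge\omega>0$ for both $x$. Put $\varepsilon=\omega\zeta^2$. Then $\Lambda_j$ can be simulated from an output of $\Lambda_{j+1}$ that is erased with probability $\varepsilon$. To do so, map an erasure to $y_0$ and keep every unflagged letter. When $x$ is revealed, draw from the normalization of the nonnegative measure
$$\Lambda_j(\cdot|x)-\varepsilon1_{\{y_0\}}-(1-\varepsilon)\big(1-(j+1)\zeta^2\big)W_2(\cdot|x).$$

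Fix $t$. Let $Q_j$ be the probability of $\hat X_t=1$ given $\Omega$ and a $\Lambda_j$-output of $\hat X^k$. Define
$$\mathcal K_{j,t}=\big\{\mathsf E[Q_j|\hat X^k,\Omega]\le\eta_j\big\}.$$
The thresholds $0<\eta_j\le\zeta^4$ are chosen below, in decreasing order of $j$, starting from $\eta_\ell=\zeta^4$.

### B. A decodable event between two levels

Let $Y$ be a $\Lambda_{j+1}$-output of $\hat X^k$, and let $Y'$ be its $\varepsilon$-resampling given $\hat X^k$. Treat the resampled components as erased, and simulate a $\Lambda_j$-output $Z$ from the others. Then $(\hat X^k,\Omega)-Y-Z$ and $(\hat X^k,\Omega)-Y'-Z$ are Markov chains. Put
$$\mathcal A_{j,t}=\big\{\mathsf E[Q_j(Z)|Y,\Omega]\le\sqrt{\eta_j}\big\},\qquad\mathcal B=\big\{Q_{j+1}(Y')>\eta_{j+1}/2\big\}.$$
Markov's inequality gives
$$\Pr[\mathcal K_{j,t}\setminus\mathcal A_{j,t}]\le\sqrt{\eta_j}\le\zeta^2.\tag{28}$$

Split according to whether $Q_j(Z)>\eta_j^{1/4}$, and use $\mathsf E[Q_{j+1}(Y')|Z,\Omega]=Q_j(Z)$. Markov's inequality then gives
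$$\Pr[\mathcal A_{j,t}\cap\mathcal B]\le\eta_j^{1/4}(1+2/\eta_{j+1}).$$
Outside $\mathcal K_{j+1,t}$, we have $\Pr[\mathcal B|\hat X^k,\Omega]\ge\eta_{j+1}/2$. Applying (27) conditionally on $(\hat X^k,\Omega)$, and then Jensen's inequality, yields
$$\Pr[\mathcal A_{j,t}\cap\mathcal B]\ge\Big(\tfrac{\eta_{j+1}}2\Pr[\mathcal A_{j,t}\setminus\mathcal K_{j+1,t}]\Big)^{2/\varepsilon}.$$
We can thus choose $\eta_j$, depending only on $\eta_{j+1}$, $\zeta$, and $\omega$, so that
$$\Pr[\mathcal A_{j,t}\setminus\mathcal K_{j+1,t}]\le\zeta^2.\tag{29}$$

Set $\eta^*=\zeta\eta_0$, and write
$$\nu=\frac1k\sum_t\Pr[\mathcal N_t],\qquad\kappa_j=\frac1k\sum_t\Pr[\mathcal K_{j,t}].$$
The second hypothesis of the lemma gives $\kappa_0\ge\nu-\zeta$. By (28) and (29), $\kappa_{j+1}\ge\kappa_j-2\zeta^2$. Hence $\kappa_j\ge\nu-3\zeta$ for all $j$.

Since $\kappa_\ell-\kappa_0\le1$, some $j<\ell$ has $\kappa_{j+1}-\kappa_j\le\zeta$. For this $j$, (28) and (29) give
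$$\frac1k\sum_t\Pr[\mathcal A_{j,t}\,\triangle\,\mathcal K_{j,t}]\le\zeta+3\zeta^2\le4\zeta .$$
Let $\Theta=(1_{\mathcal K_{j,t}})_{t\le k}$, which is a function of $(\hat X^k,\Omega)$. The events $\mathcal A_{j,t}$ are determined by $(Y,\Omega)$. Moreover, $Y$ can be formed from $\hat Y_2^k$ by revealing an independent random set of at most $\zeta k$ input bits on average. By Fano's inequality,
$$H(\Theta|\hat Y_2^k,\Omega)\le k\big(H_b(4\zeta)+\zeta\big).\tag{30}$$
Splitting according to whether $Q_j>\sqrt{\eta_j}$ also gives
$$\Pr[\mathcal K_{j,t},\hat X_t=1]\le2\sqrt{\eta_j}\le2\zeta^2.\tag{31}$$

### C. Single-letterization

Let $\mu$ be the law of $\Pr[\hat X_t=1|\Theta,\Omega,\hat Y_1^{t-1},\hat Y_{2,t+1}^k]$ for uniform $t$, and let $\bar p$ be its mean. The first hypothesis of the lemma gives $I_1(\bar p)\ge C_1-\zeta$. By the equality case of Lemma 1,
$$k\big(C_1-\zeta-I_2(\bar p)\big)\le I(\hat X^k;\hat Y_1^k|\Omega)-I(\hat X^k;\hat Y_2^k|\Omega)\le H(\Theta|\hat Y_2^k,\Omega)+k\int f\,d\mu .$$
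By (31) and Markov's inequality, $\mu([0,\zeta])\ge\kappa_j-2\zeta\ge\nu-5\zeta$.

If the lemma failed, we would obtain such measures with $\nu>\tau+\xi$ and $\zeta\to0$. By (30), any weak limit would have mean $p$ and satisfy $\int f\,d\mu\ge f(p)$. It would also put mass at least $\tau+\xi$ at 0. This contradicts (9). ∎
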